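# Ancestor Relations with Less Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an order-modular prior, the posterior probabilities of all ancestor relations in a Bayesian network on $n$ nodes can be computed exactly in $O(3^n n^2)$ time and $O(3^n)$ space, as shown by Parviainen and Koivisto. We give a deterministic algorithm for the same problem that keeps the time bound $O(3^n n^2)$ and uses only $3^{n-\Omega(\sqrt{n/\log n})}$ space. It encodes all source nodes in one polynomial, whose residues can be computed on small slices of the state space. Exponential savings are available for some extra time; in particular, $O(2^n n)$ space suffices for time $O(3.418^n)$. We do not lower the time bound, but we show that lowering its base would refute the Orthogonal Vectors hypothesis. We also show that, among slicing methods with running time $3^n n^{O(1)}$, the exponent of our saving is optimal up to a logarithmic factor.

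## 1 Introduction

A Bayesian network describes the dependencies among a set of variables by a directed acyclic graph (DAG). Observational data seldom single out one DAG, so it is natural to average over DAGs and report the posterior probabilities of structural features [5]. For causal questions an important feature is the *ancestor relation*: whether a directed path leads from a node $s$ to a node $t$.

Under an order-modular prior, all arc probabilities can be computed in $2^n n^{O(1)}$ time and $O(2^n n)$ space [8, 11]. Ancestor relations are more expensive. Parviainen and Koivisto [15] compute all their probabilities in $O(3^n n^2)$ time and $O(3^n)$ space. Storing their table one layer at a time saves a factor of order $\sqrt n$ in space, and we know of no further improvement for exact computation under this prior.

Later work changes either the model or the guarantee. For structure-modular priors, Chen et al. [3] gave an $O(5^n n^2)$-time algorithm and Pensar et al. [16] an $O(3^n n)$-time algorithm, and the normalizing constant can be computed with $O(2.985^n)$ operations [10]. These methods rely on a factorization of the weight of a DAG that order-modular priors lack in general. Sampling [7] applies to order-modular priors but gives estimates.

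Space can often be saved by dividing the node orders into classes and running a smaller dynamic program for each class. This idea is due to Koivisto and Parviainen [9, 14] and has recently been developed much further for optimization problems [1, 2, 4]. The resulting tradeoffs pay for the saved space with time. Can a superpolynomial factor be saved while the time bound stays as it is?

We show that it can. Our results hold for arbitrary order-modular priors and need no bound on the indegree.

- **(a)** All ancestor probabilities can be computed in $O(3^n n^2)$ time and $3^{n-\Omega(\sqrt{n/\log n})}$ space (Theorem 1).
- **(b)** Space $3^{(1-\delta)n}$ suffices for time $3^{(1+O(\delta^2\log^2(1/\delta)))n}$ (Theorem 2). Space $O(2^n n)$, the size of the local score tables, suffices for time $O(3.418^n)$ (Theorem 3). Reaching this space by enumerating the descendant sets takes time $4^n n^{O(1)}$.
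- **(c)** Methods that cover the dynamic program by small slices cannot improve the saved exponent in (a) by more than a logarithmic factor (Theorem 4).
- **(d)** An $O((3-\epsilon)^n)$-time exact algorithm, even for one pair of nodes, would refute the Orthogonal Vectors hypothesis (Theorem 5).

The idea behind (a) is as follows. Almost all states of the dynamic program lie in a narrow window of layers. If the nodes are divided into sufficiently many blocks, then every node order leaves some block untouched within the window. The states of that block can then be enumerated instead of stored. The difficulty is to count every order exactly once without repeating the whole computation for every block. We achieve exact counting by polynomial interpolation, and we let the $n$ source nodes share the repetitions. Encoding several inputs in one Lagrange polynomial is a known technique in batch evaluation and coded computing [18, 19]. What we add is a weighting of the steps that makes the dynamic program fall apart into slices at the evaluation points.

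Section 2 reviews the model and presents the algorithms. Section 3 proves the two limitations, and Section 4 concludes.

## 2 Bayesian Discovery of Ancestor Relations

Let $N=\{1,\dots,n\}$. For a DAG $A$ and a linear order $L$ on $N$, let $A_v$ be the set of parents and $L_v$ the set of predecessors of $v$. The input consists of nonnegative functions $\rho_v$ and $\beta_v$ on the subsets of $N\setminus\{v\}$. Here $\rho_v$ is the order factor of the prior, and $\beta_v$ is the parent set factor of the prior times the local marginal likelihood. Put

$$Z=\sum_L\sum_{A\subseteq L}\prod_{v\in N}\rho_v(L_v)\beta_v(A_v).$$

For $s\ne t$, let $Z_{st}$ be the same sum restricted to the DAGs in which $s$ is an ancestor of $t$. The posterior probability of this relation is $Z_{st}/Z$.

The number $Z$ and the tables

$$\hat\beta_v(X)=\sum_{A_v\subseteq X}\beta_v(A_v)$$

can be computed in $O(2^n n^2)$ time and $O(2^n n)$ space [11, 15]. It remains to compute the numbers $Z_{st}$. As in [15], an arithmetic operation or a table access takes unit time, and space is the number of stored values. We assume throughout that $n$ is sufficiently large.

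### 2.1 States and Paths

We first restate the dynamic program of [15] as a sum over paths. A *state* is a pair $(S,T)$ with $T\subseteq S\subseteq N$, and it belongs to *layer* $|S|$. A *step* from $(S,T)$ *places* a node $v\notin S$. For a source node $s$, the weights of the steps are as follows.

| New state | $v\ne s$ | $v=s$ |
|---|---|---|
| $(S\cup\{v\},\,T)$ | $\rho_v(S)\,\hat\beta_v(S\setminus T)$ | $0$ |
| $(S\cup\{v\},\,T\cup\{v\})$ | $\rho_v(S)\big(\hat\beta_v(S)-\hat\beta_v(S\setminus T)\big)$ | $\rho_v(S)\,\hat\beta_v(S)$ |

We call the weights in the middle column *ordinary*. They do not depend on $s$.

From now on, a *path* $P$ is a sequence of $n$ steps starting at $(\emptyset,\emptyset)$. Its $i$th step places a node $v_i$ and ends in a state $(S_i,T_i)$. Let $W_s(P)$ be the product of its step weights.

**Lemma 1** (cf. [15])**.** $Z_{st}=\sum_{P:\,t\in T_n}W_s(P)$.

*Proof.* Map a pair $A\subseteq L$ to the path that places the nodes in the order $L$ and whose final set $T_n$ consists of $s$ and its descendants. A path with $s\notin T_n$ has no preimage and has weight zero.

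For any other path, the preimages are described by independent conditions on the parent sets. We need $A_{v_i}\subseteq S_{i-1}$ for all $i$, and for $v_i\ne s$ the set $A_{v_i}$ must meet $T_{i-1}$ if and only if $v_i\in T_i$. Summing over each parent set gives the weights in the table. □

Given a set of states, the sum over the paths that stay in the set can be computed layer by layer, visiting only those states. The following count will be used twice.

**Lemma 2.** *Let $n/2\le h\le n$ and $C\subseteq N$. The number of states with*

$$|T\,\triangle\,(S\cap C)|\le\max\{0,|S|-h\}\tag{1}$$

*is at most $2^n+(n+1)\binom nh2^{n-h}$.*

*Proof.* If $|S|\le h$, then $S$ determines $T$. If $|S|=j>h$, then $j-h\le j/2$, so there are at most $(n+1)\binom j{j-h}$ choices of $T$. Finally, $\sum_j\binom nj\binom jh=\binom nh2^{n-h}$. □

### 2.2 Blocks and Loads

The largest layers are those near $m=\lfloor 2n/3\rfloor$. The *pattern* of a state on a set $K\subseteq N$ tells, for each node of $K$, whether it lies in $N\setminus S$, in $S\setminus T$, or in $T$.

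**Lemma 3.** *Let $|K|=\sigma$ and $d\ge4(\sigma+1)$. Each of the layers $m\pm d$ has at most $3^{n-\sigma}\exp(-d^2/n)$ states with any given pattern on $K$.*

*Proof.* Extend the pattern uniformly at random to a state. Then $|S\setminus K|$ is binomial with parameters $n-\sigma$ and $2/3$. For the state to lie in the given layer, this variable must take one particular value, whose distance from the mean is at least $d-1-\sigma\ge3d/4$. By Hoeffding's inequality, this has probability at most $\exp(-9d^2/(8n))$. □

Let $r$, $w$ and $E$ be positive integers, to be chosen later. Fix disjoint *blocks* $K_1,\dots,K_r\subseteq N$, each of size $\sigma=\lfloor n/r\rfloor$.

The *distance* of step $i$ is $d_i=m-i+1$ if $i\le m$, and $d_i=i-m$ otherwise. Thus the steps of distance at most $d$ are those between the layers $m-d$ and $m+d$. The steps of distance at most $w$ form the *window*. Put

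$$e_i=\min\{E,\lfloor Ew^2/d_i^2\rfloor\},$$

so that $e_i=E$ in the window. The *load* of a block $K$ on a path is $\sum_{i:\,v_i\in K}e_i$.

**Lemma 4.** *We have $\sum_ie_i\le4wE$. Moreover, if a block has load at most $B$ on a path and $w\le d\le w\sqrt E$, then at most $2Bd^2/(Ew^2)$ of its nodes are placed by steps of distance at most $d$.*

*Proof.* Each distance occurs at most twice, so

$$\sum_ie_i\le2\Big(wE+Ew^2\sum_{d>w}d^{-2}\Big)\le4wE.$$

For $d$ in the stated range, every step of distance at most $d$ has $e_i\ge\lfloor Ew^2/d^2\rfloor\ge Ew^2/(2d^2)$. □

### 2.3 Computation within the Original Time Bound

In this subsection we set

$$w=\big\lceil4\sqrt{n\ln n}\,\big\rceil,\qquad r=5w,\qquad E=\lceil n/w\rceil .$$

Then $\sigma=\Theta(\sqrt{n/\log n})$, $\sigma\le E$, and $rE=O(n)$.

We first dispose of the paths that place the source late, that is, those with $s\notin S_{m-w}$. When $T=\emptyset$, the ordinary weight of adding a node to $T$ is zero. Hence such a path has nonzero weight only if $T_{m-w}=\emptyset$. All its states then satisfy (1) with $C=\emptyset$ and $h=m-w$. By Lemma 2, there are at most $(3/2^{1/3})^{n+o(n)}$ such states. So the contributions of these paths, for all $s$ and $t$, can be computed in $O(2.4^n)$ time and space.

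It remains to compute

$$Z'_{st}=\sum_{P:\;s\in S_{m-w},\;t\in T_n}W_s(P).$$

Put $J(d)=0$ for $d\le w$, and $J(d)=2d^2/w^2$ for $d>w$. For a block $K_j$ and a pattern $c$ on it, define the *slice* $\mathcal V_{j,c}$ as follows. A state in layer $m\pm d$ belongs to the slice if its pattern on $K_j$ differs from $c$ in at most $J(d)$ nodes.

**Lemma 5.** *Fix a block $K_j$.*

*(i) A path stays in at most one slice $\mathcal V_{j,c}$. If it stays in one, it places no node of $K_j$ in the window.*

*(ii) If $K_j$ has load less than $E$ on a path, then the path stays in some slice $\mathcal V_{j,c}$.*

*(iii) A slice has at most $3^{n-\sigma}$ states in the layers $m-w,\dots,m+w$ together. It has at most $3^{n-\sigma}n^{-14}$ states in each layer $m\pm d$ with $d\ge w$.*

*Proof.* In the layers $m-w,\dots,m+w$, all states of $\mathcal V_{j,c}$ have pattern $c$. This proves (i) and the first claim of (iii).

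For (ii), let $c$ be the pattern of the path in layer $m$. It suffices to show that, for each $d$, the steps of distance at most $d$ place at most $J(d)$ nodes of $K_j$. For $d\le w$ this holds because one such step would already contribute $E$ to the load. For $w<d\le w\sqrt E$ it follows from Lemma 4. For larger $d$ we have $J(d)>E\ge\sigma$.

For the second claim of (iii), the number of patterns allowed in layer $m\pm d$ is at most

$$(2\sigma+1)^{J(d)}\le n^{J(d)}\le\exp\big(d^2/(8n)\big).$$

Since $w\ge4(\sigma+1)$, Lemma 3 bounds the number of states by $3^{n-\sigma}\exp(-7d^2/(8n))$. This is at most $3^{n-\sigma}n^{-14}$ because $d^2\ge16n\ln n$. □

Next we encode the loads in polynomials of one variable $z$. Let $\lambda_v(z)=z+j$ for $v\in K_j$, and let $\lambda_v(z)=1$ if $v$ is in no block. Write

$$\Lambda_P(z)=\prod_{i=1}^n\lambda_{v_i}(z)^{e_i},\qquad \Pi(z)=\prod_{v\in N}\lambda_v(z)^E,\qquad f_i=E-e_i .$$

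The multiplicity of $z+j$ in $\Lambda_P$ is the load of $K_j$ on $P$. Note also that $f_i=0$ in the window.

For $u\in N$, let $\ell_u$ be the polynomial of degree $n-1$ that equals $1$ at $u$ and $0$ at the other points of $N$. Define

$$Q_{st}(z)=\sum_{u\in N}\ell_u(z)\sum_{P:\;u\in S_{m-w},\;t\in T_n}W_u(P)\,\Lambda_P(z)\prod_{i\le m-w}\lambda_{v_i}(u)^{f_i}\prod_{i>m+w}\lambda_{v_i}(s)^{f_i}.\tag{2}$$

The last two products compensate for $\Lambda_P$ when $z=u=s$. They involve no step of the window, which is what will let all sources share the window.

**Lemma 6.** *The degree of $Q_{st}$ is less than $rE$, and $Z'_{st}=Q_{st}(s)/\Pi(s)$.*

*Proof.* By Lemma 4, the degree is at most $n-1+4wE<5wE=rE$.

At $z=s$, only the terms with $u=s$ remain in (2). Since $f_i=0$ in the window and a path places each node exactly once, the coefficient of $W_s(P)$ is

$$\prod_{i=1}^n\lambda_{v_i}(s)^{e_i+f_i}=\Pi(s)>0 .$$

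This does not depend on $P$, and the claim follows. □

**Lemma 7.** *For a fixed $j$, the residues of all the polynomials $Q_{st}$ modulo $(z+j)^E$ can be computed in $O(3^n nE)$ time and $O(3^{n-\sigma}E)$ working space.*

*Proof.* We compute in the ring of polynomials modulo $(z+j)^E$. An element consists of $E$ coefficients. Addition and multiplication by a scalar take time $O(E)$, and a general product takes time $O(E^2)$. For $v\notin K_j$, the element $\lambda_v$ is invertible, since $\lambda_v(-j)\neq0$.

By Lemma 5(ii), a path that stays in no slice $\mathcal V_{j,c}$ has $\Lambda_P=0$ in this ring. By Lemma 5(i), we may therefore evaluate (2) separately on each of the $3^\sigma$ slices and add the results.

A path that stays in a slice places no node of $K_j$ in the window. Hence it satisfies

$$\Lambda_P=\prod_{v\notin K_j}\lambda_v^E\cdot\prod_{i:\,d_i>w}\mu_i(v_i),\qquad\text{where }\ \mu_i(v)=\begin{cases}\lambda_v^{e_i}&\text{if }v\in K_j,\\ \lambda_v^{-f_i}&\text{if }v\notin K_j.\end{cases}\tag{3}$$

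The first product does not depend on the path, and we multiply by it at the end. Each slice is processed in three phases.

1. For each $u\in N$, run the dynamic program from layer $0$ to layer $m-w$. Use the step weights of source $u$, multiplied by $\mu_i(v)\lambda_v(u)^{f_i}$ when step $i$ places $v$. In layer $m-w$, discard the states with $u\notin S$. Add the $n$ resulting tables with coefficients $\ell_u(z)$.
2. Continue from this single table to layer $m+w$, using the ordinary weights.
3. For each $s\in N$, continue from the table of layer $m+w$ to layer $n$. Use the ordinary weights, multiplied by $\mu_i(v)\lambda_v(s)^{f_i}$ when step $i$ places $v$. For each $t$, sum the values of the final states with $t\in T$.

If $u\in S_{m-w}$, then all later factors of $W_u(P)$ are ordinary weights. So, by (3) and distributivity, the three phases compute the contribution of the slice to (2), apart from the first product in (3).

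Phases 1 and 3 make $2n$ passes over at most $n+1$ layers. By Lemma 5(iii), each of these layers has at most $3^{n-\sigma}n^{-14}$ states. A state has at most $2n$ outgoing steps, and $O(n^2)$ time per step is enough for the ring arithmetic and for locating states in a search tree. Both phases therefore take $o(3^{n-\sigma})$ time and space.

For phase 2, use an array of $3^{n-\sigma}$ ring elements, indexed by the pattern on $N\setminus K_j$. Read the pattern as a ternary number in which the digit $0$ marks an unplaced node. Every step increases the index, so a single scan of the array suffices. All weights in this phase are scalars, so each state takes time $O(nE)$.

The working space is reused from one slice to the next. The total time is $3^\sigma\cdot O(3^{n-\sigma}nE)=O(3^nnE)$. □

We can now put the pieces together.

**Theorem 1.** *Under any order-modular prior, the posterior probabilities of all ancestor relations can be computed exactly and deterministically in $O(3^nn^2)$ time and $3^{n-\Omega(\sqrt{n/\log n})}$ space.*

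*Proof.* Apply Lemma 7 for $j=1,\dots,r$. This takes time $O(3^nn\cdot rE)=O(3^nn^2)$.

The moduli $(z+j)^E$ are pairwise coprime, and their degrees sum to $rE$. By Lemma 6 and the Chinese remainder theorem, we can recover every $Q_{st}$, and hence every $Z'_{st}$, in polynomial time. Adding the contributions of the paths that place the source late gives $Z_{st}$.

The space used is $O(3^{n-\sigma}E+2.4^n)$, where $E\le n$ and $\sigma=\Theta(\sqrt{n/\log n})$. □

### 2.4 Exponential Savings in Space

Larger blocks give an exponential saving, at a cost in time that is of lower order than the saving.

**Theorem 2.** *For every sufficiently small constant $\delta>0$, all ancestor probabilities can be computed exactly and deterministically in $O(3^{(1-\delta)n})$ space and $3^{(1+O(\delta^2\log^2(1/\delta)))n}$ time.*

*Proof.* Use the blocks and loads of Section 2.2 with

$$r=\lfloor1/(2\delta)\rfloor,\qquad w=\lceil8n(\ln r)/r\rceil,\qquad E=n.$$

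Assign each path to the first block of minimum load. By Lemma 4, this load is at most $4wE/r$. Since $w\sqrt E\ge n$, the same lemma shows that the steps of distance at most $d$ place at most

$$J(d)=(8w/r)\max\{1,d^2/w^2\}$$

nodes of that block. Define the slices with this function $J$, but continue to require the exact pattern $c$ in layer $m$. Then a path assigned to $K_j$ stays in exactly one slice $\mathcal V_{j,c}$.

The number of patterns that differ from $c$ in at most $J$ nodes is

$$\sum_{i\le J}\binom\sigma i2^i\le r^J(1+2/r)^\sigma\le r^J\exp(2n/r^2).$$

For $d\ge w$ we have $r^{J(d)}\le\exp(d^2/n)$, and this factor is cancelled by Lemma 3. For $d<w$ we have $r^{J(d)}=\exp(O(nr^{-2}\ln^2r))$. Thus a slice has at most $3^{n-\sigma}\exp(O(nr^{-2}\ln^2r))$ states.

For each source and each slice $\mathcal V_{j,c}$, run the dynamic program while also recording the $r$ loads accumulated so far. This costs a factor $n^{O(r)}$, which is polynomial. At the end, keep only the load vectors that assign the path to $K_j$. Every path is then counted exactly once. There are $r3^\sigma$ slices, which gives the time bound. The space bound follows from $1/r\ge2\delta$ when $\delta$ is small enough. □

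To reach the space of the score tables, we guess the descendants among the first $h$ nodes of the order without guessing which nodes these are. We use linear codes that can match prescribed values in prescribed positions, an idea from coding for memories with defective cells [12]. Let $h=\lceil0.773n\rceil$.

**Lemma 8.** *In $2^{n+h}n^{O(1)}$ time and $O(2^n)$ space, one can construct $O(n)$ matrices $B_1,B_2,\dots$ of size $h\times n$ over $\mathbb F_2$ such that every $h$-subset of $N$ indexes linearly independent columns in at least one of them.*

*Proof.* In a uniformly random matrix, a given set of $h$ columns is independent with probability $\prod_{i=1}^h(1-2^{-i})>1/4$. Suppose $k$ of these columns have been fixed. The conditional probability is then $\prod_{i=k}^{h-1}(1-2^{i-h})$ if the fixed columns are independent, and $0$ otherwise.

Fix the columns one at a time. For each, try all $2^h$ values and maximize the conditional expectation of the number of newly covered subsets. The resulting matrix covers at least a quarter of the subsets that were still uncovered, so $O(n)$ rounds suffice. □

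**Theorem 3.** *All ancestor probabilities can be computed exactly and deterministically in $O(3.418^n)$ time and $O(2^nn)$ space.*

*Proof.* For an $h$-set $S$, let $i(S)$ be the first index for which the columns $S$ of $B_i$ are independent. For each source, each index $i$, and each $y\in\mathbb F_2^h$, make one run of the dynamic program. In this run, let $C$ be the support of $y^{\mathsf T}B_i$ and keep only the states that satisfy (1). In layer $h$, also require $i(S)=i$.

A path passes the test in layer $h$ precisely when $i=i(S_h)$ and $C\cap S_h=T_h$. Exactly one pair $(i,y)$ has this property. For that pair the whole path satisfies (1): earlier states agree with $C$, and each later step adds at most one disagreement. So every path is counted exactly once.

The binary entropy of $0.773$ is less than $0.7728$. Hence $\binom nh2^{n-h}\le2^{0.9998n}$, and by Lemma 2 a run visits $O(2^n)$ states. The total time is $2^{n+h}n^{O(1)}$, and $2^{1.773}<3.418$. □

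## 3 Limits of Further Improvement

### 3.1 The Size of the Slices

Each of our algorithms covers all paths by small sets of states and works through these sets one at a time. For Theorem 1, the covering property holds because the total load is less than $rE$, so Lemma 5(ii) applies to some block. We now bound what any such cover can achieve.

We use the general hypercontractivity theorem [13, Chapter 10] in the following form. Give $\{0,1,2\}^n$ the uniform measure. Let $\Phi_\theta$ be the $n$th tensor power of the one-coordinate operator that fixes constants and multiplies functions of mean zero by $\theta$. If $q>2$ and $0\le\theta\le(q-1)^{-1/2}3^{1/q-1/2}$, then $\|\Phi_\theta f\|_2\le\|f\|_{q/(q-1)}$ for every $f$.

**Theorem 4.** *Let $0<\sigma\le n$. Suppose every path stays in at least one of the sets of states $\mathcal V_1,\mathcal V_2,\dots$, each of size at most $3^{n-\sigma}$. Then*

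$$\sum_k|\mathcal V_k|\ge\tfrac16\,3^n\exp\big(\sigma^2/(1400n)\big).$$

*In particular, total size $3^nn^{O(1)}$ requires $\sigma=O(\sqrt{n\log n})$.*

*Proof.* Put $\epsilon=\sigma/(70n)$. Generate a random path by giving each node an independent uniform placement time in $[0,1]$ and an independent fair coin that decides whether it enters $T$. Let $X$ and $Y$ be the states at times $2/3$ and $2/3+\epsilon$. Then $X$ is uniform over all $3^n$ states.

Call a state *good* if its layer is at most $(2/3+\epsilon)n+\sqrt n$. By Chebyshev's inequality, $Y$ is good with probability at least $3/4$. The probability that $Y$ equals a given good state in layer $i$ is

$$3^{-n}(1+3\epsilon/2)^i(1-3\epsilon)^{n-i}\le3^{-n}\exp\big(\tfrac92\epsilon(i-2n/3)\big)\le3^{-n}\exp(7\epsilon^2n+3).$$

Fix one of the sets $\mathcal V$. Let $f$ be its indicator function, $\phi=|\mathcal V|/3^n$ its density, and $g(Y)=\mathbb E[f(X)\mid Y]$.

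Consider the operator that takes conditional expectations first given $Y$ and then given $X$. It is self-adjoint and is a tensor power over the nodes. For one node $v$, its nonconstant eigenfunctions are $[v\in T]-[v\in S\setminus T]$ and $[v\in S]-2/3$. Their eigenvalues are

$$\frac1{1+3\epsilon/2}\qquad\text{and}\qquad\frac{1-3\epsilon}{1+3\epsilon/2},$$

both in $[0,1-\epsilon]$. Hence $\mathbb E[g(Y)^2]\le\|\Phi_\theta f\|_2^2$ for $\theta^2=1-\epsilon$.

Take $q=2+\epsilon/2$. Then $(q-1)^{-1}3^{2/q-1}\ge\exp(-\epsilon)\ge\theta^2$, so hypercontractivity gives

$$\mathbb E[g(Y)^2]\le\phi^{2-2/q}\le\phi^{1+\epsilon/5}.$$

By the Cauchy–Schwarz inequality and $\phi\le\exp(-\sigma)$,

$$\Pr(X\in\mathcal V,\ Y\in\mathcal V,\ Y\text{ good})\le\phi\,\exp\Big(-\frac{\sigma\epsilon}{10}+\frac{7\epsilon^2n+3}2\Big)=\phi\,\exp\Big(\frac32-\frac{\sigma^2}{1400n}\Big).$$

Summed over all the sets, the left side is at least $3/4$. The claim follows since $\frac34\exp(-3/2)>\frac16$. □

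With $\sigma=\delta n$, the theorem also shows that the excess time exponent in Theorem 2 is optimal for such covers, up to the factor $\log^2(1/\delta)$.

### 3.2 The Base of the Running Time

In the *Orthogonal Vectors* problem we are given two lists of $\nu$ Boolean vectors. We must decide whether some vector of the first list and some vector of the second have disjoint supports. The *Orthogonal Vectors hypothesis* states that for every $\delta>0$ there is a $c$ such that no randomized algorithm solves the problem in dimension $c\log\nu$ in time $O(\nu^{2-\delta})$.

The hypothesis was originally supported by a reduction from satisfiability [17]. Recent subexponential algorithms for $k$-SAT (see [6]) remove that support, but to our knowledge the hypothesis itself remains open. The reduction below is unconditional.

**Theorem 5.** *Suppose that for some $\epsilon>0$ the exact posterior probability of one ancestor relation can be computed with $O((3-\epsilon)^n)$ bit operations, for integer weights of $O(n\log n)$ bits. Then there is a $\delta>0$, depending only on $\epsilon$, such that Orthogonal Vectors in any dimension $o(\log\nu\log\log\nu)$ has a randomized $O(\nu^{2-\delta})$-time algorithm.*

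*Proof.* We may assume that $\epsilon<1$ and, by repeating vectors, that $\nu=2^h$. Let $V$ be a set of $h$ nodes. For every $U\subseteq V$, draw $\mathbf a(U)$ from the first list and $\mathbf b(U)$ from the second, all uniformly and independently. Call the draw *successful* if $\mathbf a(U)$ and $\mathbf b(Y)$ are orthogonal for some $U\subseteq Y\subseteq V$.

If there is no orthogonal pair, no draw is successful. Otherwise, fix the list positions of one such pair. Each of the $3^h$ pairs $U\subseteq Y$ draws these positions with probability $4^{-h}$. At most $5^h$ unordered pairs of these events share the set $U$ or the set $Y$, and each such pair occurs with probability $8^{-h}$. Any other two events are independent. By Bonferroni's inequality, for large $h$ the draw is successful with probability at least

$$(3/4)^h-(5/8)^h-\tfrac12(9/16)^h\ge\tfrac12(3/4)^h .$$

Thus $O((4/3)^h)$ draws suffice. We show how to test a draw with one instance on $h+o(h)$ nodes.

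Let $b=\lfloor\frac12\log_2h\rfloor$. Pad the vectors with zeros and read each as $k=o(h)$ digits of $b$ bits. Let $G$ be an ordered set of $k+2^b$ new nodes, and put $N=\{s,t\}\cup V\cup G$. The order in which a path places the nodes of $G$ will spell out a vector.

For $X\subseteq N$ and $v\in G\setminus X$, let $i=|X\cap G|+1$, and let the *rank* of $v$ be the number of smaller nodes in $G\setminus X$. If $i>k$, set $\chi_v(X)=\rho_v(X)=1$. If $i\le k$, define these two values in $\{0,1\}$ as follows:

- $\chi_v(X)=1$ if and only if the rank equals the $i$th digit of $\mathbf a(X\cap V)$;
- $\rho_v(X)=1$ if and only if the rank and the $i$th digit of $\mathbf b(X\cap V)$ have no common $1$-bit.

The remaining order factors are

$$\rho_s(X)=[X=\emptyset],\qquad\rho_t(X)=[X=N\setminus\{t\}],\qquad\rho_v(X)=[X\cap G\in\{\emptyset,G\}]\quad(v\in V).$$

They force $s$ to be first, $t$ to be last, and the nodes of $G$ to be consecutive.

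Let $M=2^nn!+1$, which exceeds the number of paths. By Möbius inversion modulo $M$, we can choose all values of the functions $\beta_v$ in $\{1,\dots,M\}$ so that, modulo $M$,

$$\begin{aligned}\hat\beta_s(X)&\equiv1,&\hat\beta_v(X)&\equiv1+[s\in X]&&(v\in V),\\ \hat\beta_t(X)&\equiv-[s\notin X,\ G\subseteq X],\qquad&\hat\beta_v(X)&\equiv\chi_v(X)&&(v\in G).\end{aligned}$$

Now evaluate the sum in Lemma 1 modulo $M$, over the paths whose order is allowed. The first step puts $s$ into $T$. After that, a node of $V$ has weight $1$ whether or not it enters $T$. The last step, which puts $t$ into $T$, has weight $[G\cap T=\emptyset]$. So only paths that keep $G$ outside $T$ contribute.

Consider such a path, and let $Y=S\cap V$ and $U=Y\setminus T$ at the time it starts placing $G$. The product of the weights of the nodes of $G$ is $1$ if the first $k$ ranks spell $\mathbf a(U)$ and this vector is orthogonal to $\mathbf b(Y)$. Otherwise the product is $0$.

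Every pair $U\subseteq Y\subseteq V$ and every sequence of $k$ digits can be realized by a path. Since there are fewer than $M$ paths, $Z_{st}\not\equiv0\pmod M$ if and only if the draw is successful.

We have $Z>0$, because all $\beta_v$ are positive and rank $0$ is always allowed by $\rho_v$. The instance and the number $Z$ can be computed in $2^nn^{O(1)}$ time, so the exact posterior probability yields $Z_{st}$. The total time is

$$(4/3)^h(3-\epsilon)^{h+o(h)}=(4-4\epsilon/3)^{h+o(h)},$$

which is $O(\nu^{2-\delta})$ for some $\delta>0$ depending only on $\epsilon$. □

## 4 Discussion

The exact posterior probabilities of all ancestor relations can be computed within the time bound of Parviainen and Koivisto while using superpolynomially less space. The saving depends on sharing work between sources, and we do not obtain it within their bound $O(3^nn)$ for a single source. The slices of Theorem 1 are independent of each other, so they can also be processed in parallel.

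Our results are asymptotic, and we have not run experiments. The constants in Theorem 1 are too large to give a gain at the network sizes that are feasible today, and its interpolation step calls for exact arithmetic. The algorithm of Theorem 3 only adds and multiplies the original nonnegative step weights, which makes it the better candidate for implementation.

Three questions remain open. The first is whether the logarithmic gap between Theorems 1 and 4 can be closed. The second is how far the base $3.418$ can be lowered within space $O(2^nn)$. The third is whether the base $3$ can be beaten when the indegree is bounded by a constant, a case that Theorem 5 does not cover.
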